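# When Does Learning Model Predictive Control Find the Global Optimum? A Sharp Threshold for Analytic Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Learning Model Predictive Controller (LMPC), with its original sampled safe set, is analyzed on nonconvex regulation tasks. The plant is a sampled-data control-affine system. Its input is free between samples and its linearization at the target is controllable. The cost is positive definite, coercive and quadratic in the input, and state constraints enter through a barrier. Let $c^*$ be the infimum of the optimal cost over the states that have more than one optimal trajectory.

For analytic data and unconstrained inputs, we prove that LMPC converges geometrically to the global optimum from every initial trajectory cheaper than $c^*$. This holds for every sampling period and every horizon $N\ge2$. Conversely, for every $c>c^*$ and every horizon, some initial state has a suboptimal steady state cheaper than $c$. With polyhedral input constraints, convergence below $c^*$ holds under a controllability condition on the horizon. For a class of unconstrained discrete-time systems, uniqueness of optimal trajectories is shown to be necessary and sufficient for global convergence.

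## I. INTRODUCTION

A system that executes the same task many times can use each execution, or iteration, to improve the next one. The Learning Model Predictive Controller of Rosolia and Borrelli [1] does so without a reference trajectory. It stores the visited states with the cost realized from them, and it requires every short prediction to end at a stored state. This keeps the closed loop feasible and prevents the iteration cost from increasing. It leaves open what the controller eventually learns.

In [1, Theorem 3] the limit trajectory is shown to be optimal between any two of its states. The theorem assumes strict convexity, convergence of the trajectories and an interiority condition on the limit. A subsequent remark suggests that only local properties are available without convexity. In [2] the safe set is convexified for linear systems. In [3] a fixed point of that scheme is proved optimal for constrained linear quadratic problems, if it satisfies the Linear Independence Constraint Qualification (LICQ). In [4] the authors observe that LMPC can remain on a poor route among obstacles, and they add a mechanism for choosing among stored routes. The earlier local pursuit algorithms [5], which build on [6], also solve short problems along the previous trajectory and aim at local optimality. Overlapping Schwarz schemes with large overlap converge linearly near a local solution [7]. To our knowledge, no earlier work characterizes global convergence of LMPC on nonconvex tasks or proves a rate for the sampled safe set.

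We ask when iterating a short-horizon controller solves the infinite-horizon problem globally. Call a state a *tie* if it has more than one optimal trajectory, and let $c^*$ be the infimum of the optimal cost over all ties. For analytic control-affine systems with unconstrained inputs, under the assumptions of Section II, we obtain three results.

1. With any horizon $N\ge2$, every initial trajectory cheaper than $c^*$ is driven to the global optimum. Neither convexity nor convergence is assumed, and the only rank condition is imposed at the target.
2. No horizon raises this threshold. In particular, LMPC is globally optimal from all initial data if and only if the optimal cost is continuously differentiable.
3. Below the threshold the convergence is geometric, however the terminal state jumps among stored iterations and times.

We also treat hard input constraints and a class of discrete-time systems.

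Two of our tools are classical. One is the description of optimal regulation by a stable manifold [8]. The other is the link between uniqueness, differentiability and cut points [9], [10]; see [11] for curvature conditions giving a smooth optimal synthesis. We prove the versions we need. The new steps concern LMPC itself: identifying its limits, constructing steady states that survive arbitrarily long horizons, and bounding its rate by a counting argument.

Section II defines the problem and Section III contains the analysis. Section IV presents two examples. Sections V and VI discuss the scope of the results.

## II. PROBLEM DEFINITION

We study the system
$$\dot x=f(x)+G(x)u,\qquad x\in\mathcal X,\quad u\in\mathcal U, \tag{1}$$
with running cost $h(x,u)=q(x)+\frac12|u|^2$. The set $\mathcal X\subseteq\mathbb R^n$ is open and contains the target $0$. The set $\mathcal U\subseteq\mathbb R^m$ is a closed convex polyhedron with $0$ in its interior. The functions $f,G,q$ are smooth on $\mathcal X$, and $f(0)=0$.

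An *arc* is a solution $\sigma=(x,u)$ of (1) on a compact interval, with $u\in L^2$. Its cost is $J(\sigma)=\int h\,dt$. A *trajectory* is a solution on a half-line with finite cost and $x(t)\to0$. Distances are measured by $\sup|x-x'|+\|u-u'\|_{L^2}$, and convergence in this distance is called *strong*. The task is to attain
$$V(x_S)=\inf\{J(\gamma):\gamma\text{ is a trajectory from }x_S\}. \tag{2}$$
We write $D=\{V<\infty\}$. Two assumptions hold throughout.

**Assumption 1.** The pair $(Df(0),G(0))$ is controllable, $q(0)=0$, $\nabla^2q(0)\succ0$, and $q(x)>0$ for $x\ne0$.

**Assumption 2.** Every set $\{V\le c\}$ lies in a compact subset of $\mathcal X$.

State constraints enter through Assumption 2, typically by making $q$ a barrier for $\mathcal X$. We speak of the *analytic case* when, in addition, $f,G,q$ are real analytic and $\mathcal U=\mathbb R^m$.

### A. Sampled Safe Set and LMPC

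Rescaling time and input preserves the assumptions and the costs, so we take the sampling period to be one.

A trajectory $(x^0,u^0)$ from $x_S$ is given. Let $J_k^j$ be the cost of iteration $j$ on $[k,\infty)$, and let $J^j=J_0^j$. As in [1], define
$$\mathcal{SS}^j=\{0\}\cup\{x^i(k):i\le j,\ k\in\mathbb Z_{\ge0}\},\qquad Q^j(x)=\min_{i\le j,\ x^i(k)=x}J_k^i, \tag{3}$$
with $Q^j(0)=0$. At time $k$ of iteration $j$ the controller solves
$$\min_\sigma\ J(\sigma)+Q^{j-1}(x(k+N))\quad\text{s.t.}\quad x(k)=x^j(k),\quad x(k+N)\in\mathcal{SS}^{j-1} \tag{4}$$
over arcs on $[k,k+N]$, and applies the input on $[k,k+1]$. Any minimizer may be selected. This is the controller of [1], with the input signal over one period as the discrete-time input.

The *plan* at time $k$ consists of the realized arc on $[0,k]$, the selected minimizer, and the stored tail attaining $Q^{j-1}$. Each plan supplies a candidate at the next time. Hence plan costs do not increase with $k$, and the first is at most $J^{j-1}$. As in [1], this gives $J^j\le J^{j-1}$ and
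$$J_k^j\le J(\sigma)+Q^{j-1}(y) \tag{5}$$
for every arc $\sigma$ of length $N$ from $x^j(k)$ to $y\in\mathcal{SS}^{j-1}$.

**Definition 1.** A horizon is *exact at level* $c\in(0,\infty]$ if $J^j\to V(x_S)$ for every $x_S$, every initial trajectory with $J^0<c$, and every selection of minimizers. A *steady state* is an initial trajectory that every iteration reproduces, for every selection.

### B. Ties and Extremals

**Definition 2.** The set $\Sigma$ consists of the states with more than one optimal trajectory. We put
$$c^*=\inf_\Sigma V,\qquad \Omega=D\setminus\overline\Sigma,$$
with $c^*=\infty$ if $\Sigma$ is empty.

Along an arc let $A=\partial_x(f+Gu)$. The arc is an *extremal* with *costate* $p$ if
$$\dot x=f+Gu,\qquad \dot p=-\nabla q-A^\top p,\qquad u=\Pi_{\mathcal U}(-G^\top p), \tag{6}$$
where $\Pi_{\mathcal U}$ is the projection on $\mathcal U$. This system is locally Lipschitz. It is the Hamiltonian system of $H(x,p)=\min_{u\in\mathcal U}\mathcal H(x,u,p)$, where $\mathcal H=h+p\cdot(f+Gu)$. In particular it conserves $H$.

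For $u\in\mathcal U$, let $Z(u)$ be the subspace of vectors $w$ with $u\pm\epsilon w\in\mathcal U$ for small $\epsilon$. Along an extremal, $\mu=u+G^\top p$ satisfies $\mu\cdot(v-u)\ge0$ for all $v\in\mathcal U$. Hence $\mu\perp Z(u)$.

**Definition 3.** An arc is *regular* if $\psi=0$ is the only solution of $\dot\psi=-A^\top\psi$ with $G^\top\psi\perp Z(u)$ almost everywhere. A horizon $N\ge2$ is *regular at level* $c$ if every optimal trajectory of cost less than $c$ is regular on $[0,N-1]$.

**Remark 1.** Regularity means that the linearization is controllable through the unsaturated input directions. It corresponds to the LICQ condition of [3], but we impose it only on optimal trajectories. It is automatic in the analytic case (Lemma 4).

## III. CONVERGENCE ANALYSIS

The letter $C$ denotes constants that may change from line to line.

### A. Properties of Optimal Trajectories

**Lemma 1.** Let $\mathcal K\subset\mathcal X$ be compact.

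(a) A sequence of arcs in $\mathcal K$, on a fixed interval and with bounded cost, has a subsequence whose states converge uniformly and whose inputs converge weakly to those of an arc. The cost is lower semicontinuous. The convergence is strong if the costs tend to the cost of the limit.

(b) Arcs of length one in $\mathcal K$ whose costs tend to zero converge strongly to the zero arc.

**Proof:** The inputs are bounded in $L^2$, so the states are equicontinuous. One can pass to the limit in (1) because it is affine in $u$ and $\mathcal U$ is closed and convex. Weak convergence together with convergence of norms is strong convergence. Part (b) follows because only the zero arc has zero cost. ∎

By (b), a finite-cost solution that stays in $\mathcal K$ tends to zero. A diagonal argument therefore extends (a) to trajectories of bounded cost, with convergence on compact intervals. We call the resulting trajectories *limits*. If the costs tend to the cost of the limit, the tails are uniformly cheap and the convergence is strong on the whole half-line.

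It follows that $V$ is lower semicontinuous, that (2) is attained on $D$, that (4) is attained, and that every iteration is a trajectory.

The next lemma uses the standard fact that the cost and final state of an arc are smooth functions of its initial state and its $L^2$ input.

**Lemma 2.**

(a) An arc that contains a regular arc, or is close enough to one, is regular.

(b) A regular arc has at most one costate. It has one if it locally minimizes $J$ among arcs with the same endpoints.

(c) If extremals converge strongly to a regular arc, their costates converge uniformly to a costate of that arc.

(d) Let $\bar\sigma$ be regular on $[a,b]$, let $\sigma$ be an arc at small distance $d$ from it, and let $\Delta=(\Delta_a,\Delta_b)$ be small. Some arc $\sigma'$, at distance $O(|\Delta|)$ from $\sigma$, has the endpoints of $\sigma$ displaced by $\Delta$. If $\bar\sigma$ has a costate $\bar p$, then
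$$J(\sigma')\le J(\sigma)+\bar p(a)\cdot\Delta_a-\bar p(b)\cdot\Delta_b+C(d+|\Delta|)|\Delta|. \tag{7}$$

(e) Let $\sigma$ have costate $p$, and let $\sigma'$ be a nearby arc with endpoints displaced by $\Delta$. If the inputs differ only where that of $\sigma$ is interior to $\mathcal U$, then
$$J(\sigma')\le J(\sigma)+p(a)\cdot\Delta_a-p(b)\cdot\Delta_b+C\operatorname{dist}(\sigma,\sigma')^2, \tag{8}$$
with $C$ locally uniform in $\sigma$ and in the interval.

**Proof:** (d) By regularity, input variations with values in $Z(\bar u)$ move the final state in every direction, to first order. Truncate $n$ such variations to the times at which they are bounded and the inactive constraints have slack bounded below, and rescale them. We obtain a bounded matrix function $W$, with columns in $Z(\bar u)$, such that $\bar u+W\theta\in\mathcal U$ for $|\theta|\le1$. The derivative $M$ of the final state with respect to $\theta$ is invertible.

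The input
$$u_\theta=u+|\theta|(\bar u-u)+W\theta$$
is a convex combination of $u$ and $\bar u+W\theta/|\theta|$, so it is admissible. Apply it from $x(a)+\Delta_a$. For small $d,\Delta,\theta$, the final state minus $M\theta$ has a small Lipschitz constant in $\theta$. The contraction principle gives the required $\theta=O(|\Delta|)$.

The Lagrangian $J+\bar p(b)\cdot x(b)-\bar p(a)\cdot x(a)$ has gradient $(0,\bar\mu)$ at $\bar\sigma$, in the variables $(x(a),u)$. Since $\langle\bar\mu,u_\theta-u\rangle\le0$, we obtain (7).

(e) Expand the Lagrangian of $\sigma$ to second order. Its gradient $\mu$ vanishes wherever $u$ is interior.

(b) The difference of two costates satisfies the conditions on $\psi$ in Definition 3, so it is zero. For existence we use the multiplier rule [12]: a local minimizer over a closed convex set, subject to a smooth equality constraint, has a Lagrange multiplier if the constraint's derivative maps the feasible increments onto a neighborhood of zero. The variations $W\theta$ verify this condition. The resulting stationarity condition is (6).

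(a), (c) The claim about containment is immediate. Let arcs converge strongly to a regular arc, and pass to a subsequence with $u_i\to u$ almost everywhere. Since $\mathcal U$ is polyhedral, for almost every $t$ we have $Z(u(t))\subseteq Z(u_i(t))$ for large $i$.

If infinitely many of the arcs were not regular, their normalized solutions $\psi_i$ would have a limit violating Definition 3. The same applies to $p_i/|p_i(a)|$ if the arcs have unbounded costates $p_i$. Thus costates are bounded, and each of their limits is the unique costate of the limit arc. ∎

**Lemma 3.**

(a) Every sufficiently cheap trajectory is regular on $[0,1]$. Every small $x$ can be steered to $0$ in unit time at cost $O(|x|^2)$.

(b) Every optimal trajectory is an extremal. Along every extremal trajectory, $p(t)\to0$.

(c) The set $D$ is open and $V$ is continuous on it.

(d) On $\Omega$ the function $V$ is $C^1$, and $\nabla V(x)$ is the initial costate of the optimal trajectory from $x$. That trajectory remains optimal when prolonged backward along (6) for a short time, locally uniformly in $x$.

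(e) We have $0\in\Omega$, and $V$ is smooth near $0$. Every extremal trajectory is optimal from some time on.

(f) An optimal trajectory from $z\ne0$ never reaches $0$. If $\sigma,\gamma$ are optimal from $z\neq0$ and $\sigma(t+\cdot)=\gamma(s+\cdot)$, then $s=t$ and $\sigma=\gamma$.

**Proof:** (a) The zero arc is regular by Assumption 1, and its costate is zero. Apply Lemmas 1(b), 2(a) and 2(d).

(b) By (a), every trajectory is regular on $[0,T]$ for large $T$, so Lemma 2(b) applies. The late unit arcs of an extremal trajectory converge to the zero arc, so $p(t)\to0$ by Lemma 2(c).

(c) Lemma 2(d) on such an interval $[0,T]$ gives openness and upper semicontinuity.

(d) For $x\in\Omega$, let $\gamma_x$ be the optimal trajectory and $p(x)$ its initial costate. As $y\to x$, Lemma 1 and uniqueness give $\gamma_y\to\gamma_x$ strongly. Hence $p(y)\to p(x)$.

Use (7) twice, with $\bar\sigma=\gamma_x|_{[0,T]}$ and $\Delta_b=0$: move the start of $\gamma_x$ to $y$, and move the start of $\gamma_y$ to $x$. This gives
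$$V(y)-V(x)=p(x)\cdot(y-x)+o(|y-x|).$$
Thus $\nabla V=p$. Moreover $H(x,\nabla V(x))=0$, by (b) and conservation of $H$.

The feedback $\kappa=\Pi_{\mathcal U}(-G^\top\nabla V)$ is continuous. By Peano's theorem its closed loop has a solution in $\Omega$, on an interval $[-\epsilon,0]$, ending at $x$. Along it $\dot V=-h$, so together with $\gamma_x$ it forms an optimal trajectory. By (b) and uniqueness of costates, it is the backward solution of (6).

(e) Near $(0,0)$ system (6) is smooth. Its linearization is that of a linear quadratic regulator, so it is hyperbolic and its stable subspace is the graph of the Riccati solution. The stable manifold theorem gives a smooth map $P$ such that $p=P(x)$ on every solution that stays near $(0,0)$ in forward time.

An optimal trajectory from a small $x$ is cheap. By Lemmas 1(b) and 2(c), it stays near $(0,0)$ together with its costate. It is therefore the solution through $(x,P(x))$. This proves uniqueness near $0$, and $\nabla V=P$ there. By (b), every extremal trajectory eventually is such a solution.

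(f) After reaching $0$, an optimal trajectory has zero state, input and costate. Uniqueness for (6) then forces $z=0$. If $\sigma$ and $\gamma$ share a tail, their costates agree on it, so one is a tail of the other. Both cost $V(z)$, while any initial piece of positive length has positive cost. Hence $s=t$. ∎

Parts (c) and (e), with Lemma 1(b), show that $c^*>0$ and $\{V<c^*\}\subseteq\Omega$.

**Lemma 4.**

(a) For each $c<\infty$, all large horizons are regular at level $c$.

(b) In the analytic case, optimal trajectories are regular on every interval of positive length. Thus every $N\ge2$ is regular at level $\infty$.

**Proof:** (a) Fix a small $\eta>0$. An optimal trajectory of cost less than $c$ has a unit interval $[k,k+1]$, with $k\le c/\eta$, of cost at most $\eta$. Then $x(k)$ is small by Lemma 1(b). By Lemma 3(a), the remaining cost $V(x(k))$ is small and this interval is regular.

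(b) System (6) is analytic, so $G^\top\psi$ is analytic in time along an optimal trajectory. If it vanishes on an interval, it vanishes on the regular tail. Hence $\psi=0$. ∎

### B. Global Optimality

**Theorem 1.** Let system (1) be controlled by the LMPC (4), with $J^0<c$ and $N$ regular at level $c$. Every limit $\gamma=(\bar x,\bar u)$ of the iterations satisfies one of the following.

(i) It is optimal, and $J^j\to V(x_S)$.

(ii) There is a first time $t_0>0$ from which it is optimal. It is an extremal from an earlier time, and $\bar x(t_0)\in\overline\Sigma$.

In particular, if also $J^0<c^*$, then $J^j\to V(x_S)$ and the iterations converge strongly to the unique global minimizer of (2).

**Proof:** Take a subsequence with limit $\gamma$ along which $J_k^j\to\bar J_k$ for every $k$. Inequality (5) with $y=0$ and Lemma 3(a) give $\bar J_k\le C|\bar x(k)|^2$ for large $k$. Thus $\bar J_k\to0$.

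Suppose $\gamma$ is regular on $[k,k+N]$. Let $\sigma$ be a nearby arc with the same endpoints; it is regular too. For consecutive indices $i<j$ of the subsequence, Lemma 2(d) gives arcs from $x^j(k)$ to $x^i(k+N)$ whose costs tend to $J(\sigma)$. Lower semicontinuity and (5) give
$$J(\gamma|_{[k,k+N]})\le\bar J_k-\bar J_{k+N}\le J(\sigma). \tag{9}$$
So $\gamma$ is a local minimizer on this window, and hence an extremal there. Choosing $\sigma=\gamma|_{[k,k+N]}$ shows that the first inequality is an equality.

Let $k_0\ge0$ be the least integer such that $\gamma$ is regular on $[k+1,k+N]$ for all $k\ge k_0$. It exists by Lemma 3(a). The costates of consecutive windows agree on these regular overlaps. Therefore $\gamma$ is an extremal on $[k_0,\infty)$.

By Lemma 3(e) and continuity of $V$, there is a first time $t_0\ge0$ from which $\gamma$ is optimal. Since $N$ is regular at level $c$, the arc on $[k+1,k+N]$ is regular for every $k\ge0$ with $k+1\ge t_0$.

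If $t_0=0$, then $k_0=0$. Summing the equalities in (9) over $k=0,N,2N,\dots$ gives $\lim J^j=J(\gamma)=V(x_S)$. This is (i).

If $t_0>0$, then $k_0\le\lceil t_0\rceil-1<t_0$. Were $\bar x(t_0)$ in $\Omega$, Lemma 3(d) would make $\gamma$ optimal from an earlier time. This proves (ii).

Case (ii) implies $c^*\le V(\bar x(t_0))\le J^0$. So if $J^0<c^*$, every limit is the unique optimal trajectory. The convergence is strong because the costs converge. ∎

### C. The Role of the Horizon

An extremal that has only just lost optimality can be improved, but the improvement must rejoin it very late. The next lemma makes this precise.

**Lemma 5.** Let $\gamma=(\bar x,\bar u)$ be an extremal trajectory on $[-\epsilon_0,\infty)$, with costate $\bar p$. Suppose it is optimal on $[0,\infty)$ and $z=\bar x(0)\ne0$. For every $N$ and all sufficiently small $\epsilon>0$, its restriction to $[-\epsilon,\infty)$ is a steady state.

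**Proof:** The sampling times are $k-\epsilon$. A *competitor* at time $k-\epsilon$ is a trajectory from $\bar x(k-\epsilon)$ with two properties: it costs no more than the remainder of $\gamma$, and after $N$ time units it is zero or follows $\gamma$ from a sampling time. Every solution of (4), with its stored tail, is a competitor. It suffices to show that the remainder of $\gamma$ is the only one.

A competitor for $N$ is also one for every larger horizon. We may therefore take $N$ so large that $\gamma$ is regular on $I=[N-2,N-1]$, that $\bar u$ is interior to $\mathcal U$ on $I$, and that $V$ is smooth near $\bar x(t)$ for $t\ge N-1$.

For $k\ge1$ a competitor is optimal, and Lemma 3(f) applies.

Suppose that for $k=0$ there are other competitors along a sequence $\epsilon\to0$. For each $\epsilon$ we can then choose a competitor $\sigma=(x,u)\ne\gamma$ of minimal cost among all competitors. Every limit of these is optimal from $z$, and its tail is zero or a tail of $\gamma$. By Lemma 3(f) the limit is $\gamma$, and for small $\epsilon$ the competitor joins $\gamma$ at $T=N-\epsilon$ with no time shift. The convergence is strong.

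By Lemma 2(a)–(c), $\sigma$ has a costate $p$ on $[-\epsilon,T]$, and $\eta=p(T)-\bar p(T)$ tends to zero. It is nonzero because $\sigma\ne\gamma$. Lipschitz dependence for (6) gives
$$|x-\bar x|+|u-\bar u|+|p-\bar p|\le C|\eta|\quad\text{on }[-\epsilon,T].$$
Since $x(-\epsilon)=\bar x(-\epsilon)$, we also have $|x(0)-z|\le C\epsilon|\eta|$.

Differentiating $\bar p\cdot(x-\bar x)$ shows that
$$\begin{aligned}&J(\sigma|_{[-\epsilon,0]})-J(\gamma|_{[-\epsilon,0]})+\bar p(0)\cdot(x(0)-z)\\&\quad=\int_{-\epsilon}^0\big[\mathcal H(x,u,\bar p)-\mathcal H(\bar x,\bar u,\bar p)-\nabla_x\mathcal H(\bar x,\bar u,\bar p)\cdot(x-\bar x)\big]dt\ \ge\ -C\epsilon|\eta|^2,\end{aligned}$$
where we used $\bar\mu\cdot(u-\bar u)\ge0$. As $\sigma$ costs no more than $\gamma$,
$$J(\sigma|_{[0,T]})+V(\bar x(T))\le V(z)+\bar p(0)\cdot(x(0)-z)+C\epsilon|\eta|^2. \tag{10}$$

Fix $s\in(0,1]$. By Lemma 2(d), changing the input of $\sigma$ only on $I$ produces an arc on $[0,T]$ from $z$ to $\bar x(T)+s\eta$. Its distance from $\sigma|_{[0,T]}$ is at most $C(\epsilon+s)|\eta|$. Continue it optimally. The input $u$ is interior on $I$, so (8) applies. With $\nabla V(\bar x(T))=\bar p(T)$ we obtain
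$$V(z)\le J(\sigma|_{[0,T]})+V(\bar x(T))-p(0)\cdot(x(0)-z)-s|\eta|^2+C(\epsilon+s)^2|\eta|^2. \tag{11}$$

Adding (10) and (11) gives $0\le(-s+Cs^2+C\epsilon)|\eta|^2$. This is false when $s$ is small and $\epsilon$ is small compared with $s$. ∎

**Theorem 2.** Let system (1) be controlled by the LMPC (4), and let $c\in(0,\infty]$.

(a) If some horizon is exact at level $c$, then so is every horizon that is regular at level $c$.

(b) In the analytic case, a horizon $N\ge2$ is exact at level $c$ if and only if $c\le c^*$. Moreover, for every $z\in\Sigma$ and every $N$, there are suboptimal steady states whose initial states tend to $z$ and whose costs tend to $V(z)$.

**Proof:** (a) If a regular horizon is not exact, some run falls in case (ii) of Theorem 1, with $V(\bar x(t_0))<c$. Apply Lemma 5 at $t_0$. For every horizon it gives a suboptimal steady state of cost less than $c$.

(b) Exactness for $c\le c^*$ follows from Theorem 1 and Lemma 4(b).

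Let $\gamma\ne\gamma'$ be optimal from $z$, and prolong $\gamma$ backward along (6). Suppose the prolongation to $[-\epsilon,\infty)$ is optimal. Then its first piece followed by $\gamma'$ is optimal too. That piece is regular by Lemma 4(b), so both trajectories have the same costate on it. Hence $\gamma=\gamma'$, a contradiction.

Every prolongation is therefore suboptimal, and the short ones are steady states by Lemma 5. If $c>c^*$, choose $z\in\Sigma$ with $V(z)<c$. ∎

**Corollary 1.** In the analytic case the following are equivalent.

1. Some horizon is exact at level $\infty$.
2. Every horizon $N\ge2$ is exact at level $\infty$.
3. The optimal trajectory is unique from every state of $D$.
4. The function $V$ is $C^1$ on $D$.

These conditions imply that $D$ is contractible.

**Proof:** The first three are equivalent by Theorem 2(b), and Lemma 3(d) gives 3 ⇒ 4. By (7), the initial costate $p$ of any optimal trajectory from $z$ satisfies
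$$V(y)\le V(z)+p\cdot(y-z)+C|y-z|^2.$$
Under 4 this forces $p=\nabla V(z)$, which gives 3. Under 3, optimal trajectories depend continuously on their initial state, uniformly in time. They therefore contract $D$ to $0$. ∎

At a tie with finitely many optimal trajectories, failure also persists under perturbation of the initial data. Input constraints are allowed here.

**Proposition 1.** Let $z\in\Sigma$ have finitely many optimal trajectories $\gamma_1,\dots,\gamma_r$, with initial costates $p_1,\dots,p_r$. For every $N$ there is $\delta>0$ with the following property. Suppose
$$|x_S-z|<\delta,\qquad (p_1-p_2)\cdot(x_S-z)>\tfrac12|p_1-p_2|\,|x_S-z|.$$
Then $\lim J^j>V(x_S)$ for every initial trajectory within $\delta$ of $\gamma_1$ with $J^0<V(z)+\delta$.

**Proof:** The $p_i$ are distinct by uniqueness for (6). Let $\mathcal T_\delta$ be the set of trajectories that start within $\delta$ of $z$ and cost less than $V(z)+\delta$. It contains all plans and iterations. By Lemma 1, as $\delta\to0$ every member is within $o(1)$ of one $\gamma_i$. Call $i$ its type.

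Choose an integer $T$ such that the $\gamma_i$ are distinct on $[0,T]$. For small $\delta$, a member has type 1 if from time $T+N$ it is zero or follows a tail of a member of type 1. Otherwise a limit as $\delta\to0$ would contradict Lemma 3(f).

So if all stored iterations have type 1, the plan at time $T$ has type 1. The new iteration agrees with that plan on $[0,T]$ and also has type 1. By induction, all iterations do.

Now (7) gives, uniformly in $j$,
$$V(z)\le J^j-p_1\cdot(x_S-z)+o(1)|x_S-z|,$$
$$V(x_S)\le V(z)+p_2\cdot(x_S-z)+C|x_S-z|^2.$$
For small $\delta$ these imply $J^j-V(x_S)\ge\frac14|p_1-p_2|\,|x_S-z|>0$. ∎

### D. Rate of Convergence

The terminal state in (4) can jump between unrelated stored points at almost no gain. A single iteration therefore need not exploit a given defect of its predecessor. We show instead that the memory of the safe set prevents a defect from being repeated, and that there are boundedly many defects at each scale.

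**Theorem 3.** In the analytic case, let $N\ge2$ and $J^0<c^*$, and let $(x^*,u^*)$ be the optimal trajectory. Then
$$J^j-V(x_S)+\sup_t|x^j(t)-x^*(t)|^2+\|u^j-u^*\|_{L^2}^2\le C\rho^{\,j}.$$
The factor $\rho<1$ depends only on the problem, $x_S$ and $N$. The constant $C$ may depend on the run.

**Proof:** *Step 1: $V$ is smooth on $\Omega$.* Let $x,y$ be near $z\in\Omega$. Apply Lemma 2(d),(e) to the first unit arc of $\gamma_x$, moving its start to $y$. Apply it also to the backward prolongation of $\gamma_x$, moving its end to $y$. Both arcs are regular and depend continuously on $x$. We obtain
$$|V(y)-V(x)-\nabla V(x)\cdot(y-x)|\le C|y-x|^2,$$
so $\nabla V$ is locally Lipschitz.

Over a long fixed time, the flow of (6) maps the graph of $\nabla V$ near $z$ injectively into the smooth graph of $P$. By invariance of domain, the former graph is a smooth $n$-manifold. It has no vertical tangent because it is Lipschitz. Hence $\nabla V$ is smooth.

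*Step 2: error coordinates.* Put $\kappa=-G^\top\nabla V$ and $v=u-\kappa(x)$. The identity $H(x,\nabla V)=0$ gives, for arcs in $\Omega$,
$$J(\sigma)+V(x(b))-V(x(a))=\tfrac12\|v\|^2.$$
All iterations stay in $\Omega$. Define
$$e_k^j=x^j(k)-x^*(k),\qquad g_k^j=\|v^j\|_{L^2(k,\infty)}^2.$$
Then $g_0^j=2(J^j-V(x_S))$ decreases to zero. Inequality (5) implies
$$g_k^j\le\|v\|^2+g_{k+N}^i\qquad(i<j) \tag{12}$$
whenever $v$ steers $x^j(k)$ to $x^i(k+N)$ within $\Omega$ in time $N$. By Theorem 1, the errors are uniformly small for iterations beyond some $j_0$. We consider only those iterations.

Linearize $\dot x=f+G\kappa+Gv$ along $x^*$. Let $\Phi$ be the transition matrix, $B(t)=G(x^*(t))$, and $L_k$ the input-to-state map on $[k,k+N]$. The coefficients converge to those of a stable controllable system, so $\Phi$ decays exponentially. By this convergence and Lemma 4(b), the Gramians on the intervals $[k,k+1]$ are uniformly positive definite.

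Uniformly in $k$, therefore,
$$e_{k+N}=\Phi(k+N,k)e_k+L_kv+O(|e_k|^2+\|v\|^2), \tag{13}$$
and a small endpoint error $r$ can be removed by a change of size $O(|r|)$ in $v$.

*Step 3: three inequalities.* Let $b_k=a\sum_{l\ge k}|\Phi(l,k)e_k|^2$, which is comparable to $|e_k|^2$. For a small fixed $a>0$ and some $\lambda<1$,
$$b_{k+1}\le\lambda b_k+\tfrac12(g_k-g_{k+1}).$$
Thus $E_k=b_k+g_k$ satisfies
$$E_0=g_0,\qquad E_k-E_{k+1}\ge(1-\lambda)b_k,\qquad E_{k+K}\le\lambda^KE_k+g_k. \tag{14}$$

Next, (12) and (13) give $g_k^j\le Cb_k^j+CE_k^i$. With (14) this yields, for some $\beta\in(\lambda,1)$,
$$E_{k+1}^j\le\beta E_k^j+CE_k^i\qquad(j_0\le i<j). \tag{15}$$
Using the terminal state $0$ instead gives the same inequality for large $k$, with $|x^*(k)|^2$ in place of $E_k^i$. Since $x^*$ decays exponentially, there are $\theta\in(\beta,1)$ and $M_0$ with $E_k^j\le M_0\theta^k$ for all $k$ and all $j\ge j_0$.

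Finally, let $w_l$ be the orthogonal projection of $v|_{[l,l+N]}$ on $\ker L_l$. We claim that
$$g_k\le C\sum_{l\ge k}\|w_l\|^2. \tag{16}$$
On its window, $v-w_l=B^\top\psi_l$ for a solution $\psi_l$ of the adjoint linear system. Since $N\ge2$, the windows $l$ and $l+1$ both contain $[l+1,l+2]$. The Gramian bound gives
$$r_l:=\psi_l(l+1)-\psi_{l+1}(l+1)=O(\|w_l\|+\|w_{l+1}\|).$$
The vectors $\psi_l(l)$ are bounded, so $\psi_l(l)=\sum_{s\ge l}\Phi(s+1,l)^\top r_s$. Young's convolution inequality bounds $\sum_{l\ge k}|\psi_l(l)|^2$ by the right side of (16). The claim follows from $v=w_l+B^\top\psi_l$.

*Step 4: halving.* We find an integer $R$, independent of $M$ and $j_1\ge j_0$, with the following property:

> If $E_k^i\le M\theta^k$ for all $k$ and all $i\ge j_1$, then $E_k^j\le\frac12M\theta^k$ for all $k$ and all $j>j_1+R$.

Suppose $E_k^j>S/2$, where $S=M\theta^k$. We first show that every iteration $i\in[j_1,j)$ has a defect of size comparable to $S$ near time $k$.

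Choose $K$ with $(\beta/\theta)^K\le1/4$. If $k\ge K$, iterating (15) gives $E_k^j\le S/4+CE_{k-K}^i$. If $k<K$, then $E_0^i\ge E_0^j>S/2$. In both cases
$$E_{k'}^i\ge c_1S,\qquad k'=\max(k-K,0),$$
for a fixed $c_1>0$.

Choose $K'$ with $\lambda^{K'}\theta^{-K-K'}\le c_1/2$. Then (14) gives $g_{k''}^i\ge c_1S/2$, where $k''=\max(k'-K',0)$. Moreover,
$$\sum_{l\ge k+K''}\|w_l^i\|^2\le Ng_{k+K''}^i\le N\theta^{K''}S.$$
For a large fixed $K''$, inequality (16) therefore provides $l=l(i)\in[k'',k+K'']$ with
$$\|w_l^i\|^2\ge c_2S,\qquad E_l^i\le CS,$$
where $c_2>0$ is fixed.

Label $i$ by $l(i)$ and by the cube, in a grid of side $\zeta$, that contains $(e_l^i/\sqrt S,\ g_l^i/S)$. The number of labels is bounded by an integer $R$ that does not depend on $k$ or $S$.

Suppose $i<i'$ have the same label. On $[l,l+N]$ the input $v^i-w_l^i$ has squared norm $g_l^i-g_{l+N}^i-\|w_l^i\|^2$. By (13), it steers $x^{i'}(l)$ to within
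$$C\big(\zeta\sqrt S+E_l^i+E_l^{i'}\big)\le C\Big(\zeta+\sqrt{g_0^{j_0}}\Big)\sqrt S$$
of $x^i(l+N)$. Here we used $E_l\le\min(CS,g_0^{j_0})$. Correcting the endpoint and applying (12) gives
$$g_l^{i'}\le g_l^i-c_2S+C\Big(\zeta+\sqrt{g_0^{j_0}}\Big)S.$$
The constants $c_2$ and $C$ are unchanged when $\zeta$ is decreased or $j_0$ is increased. For small $\zeta$ and large $j_0$, this contradicts $|g_l^{i'}-g_l^i|\le\zeta S$. Hence the labels are distinct and $j-j_1\le R$.

Repeated halving gives $g_0^j\le C2^{-j/(R+1)}$. By (14), $\sum_k|e_k^j|^2\le Cg_0^j$. Gronwall's inequality between samples, together with $u^j-u^*=v^j+\kappa(x^j)-\kappa(x^*)$, gives the remaining bounds. ∎

### E. Discrete-Time Systems

The criterion at level $\infty$ also holds with finite-dimensional inputs, as in [1]. Let
$$x_{t+1}=F(x_t)+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{17}$$
with stage cost $q(x)+\frac12|u|^2$. Integrals are now replaced by sums.

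**Theorem 4.** Let $F$ be a smooth diffeomorphism with $F(0)=0$. Let $q$ be as in Assumption 1 and radially unbounded. Suppose the linearization of (17) along every $\nu$-step arc is controllable, and let $N\ge\nu+1$. Then $N$ is exact at level $\infty$ if and only if $\Sigma$ is empty. If $\Sigma$ is not empty, every horizon has a suboptimal steady state.

**Proof:** Extremals satisfy $u_t=-B^\top p_{t+1}$ and $(x_t,p_t)=\Psi(x_{t+1},p_{t+1})$, where
$$\Psi(y,p)=\big(x,\ \nabla q(x)+DF(x)^\top p\big),\qquad x=F^{-1}(y+BB^\top p).$$
The map $\Psi$ is a diffeomorphism. Lemmas 1–3 hold with the same proofs, now finite-dimensional, with $\nu$ steps in place of unit intervals. The one exception is the prolongation claim in Lemma 3(d), which we do not use. All windows and overlaps are regular, so (9) shows that every limit of the iterations is an extremal of cost $\lim J^j$.

*Suppose $\Sigma$ is empty.* Let $\phi:D\to D$ be the optimal successor map, and let $\chi(y)$ be the state component of $\Psi(y,\nabla V(y))$. Both maps are continuous, and $\chi\circ\phi$ is the identity. The set $\phi(D)$ is open by invariance of domain. It is also closed in $D$, being the set where $\phi(\chi(y))=y$.

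Thus $\phi(D)$ contains the component $D_0$ of the origin, and $\chi(D_0)\subseteq D_0$. Consequently $\Psi$ maps the graph of $\nabla V$ over $D_0$ into itself. Every extremal trajectory eventually lies on this graph, hence lies on it from the start, and is optimal.

*Suppose $\Sigma$ is not empty.* Prolong an optimal trajectory from a tie backward by $\nu$ steps. As in Theorem 2(b), the result is a suboptimal extremal.

For $y$ in a small ball around $0$, let $\gamma^y$ be the extremal through $(y,P(y))$ at time $T$. For large $T$ this family contains that suboptimal extremal. The set of $y$ for which $\gamma^y$ is optimal is closed and contains a neighborhood of $0$. So there are suboptimal members $\gamma_i$ converging to a nonzero optimal member $\gamma=(\bar x,\bar u)$, with costate $\bar p$.

We claim that $\gamma_i$ is a steady state for large $i$. As in Lemma 5, we may take $N$ large, and Lemma 3(f) excludes other competitors at times $k\ge T$. Suppose they occur at a fixed $k<T$ for infinitely many $i$. The limit argument in Lemma 5 then gives extremals on $[k,k+N]$ with the same endpoints as $\gamma_i$. Their final costates differ from those of $\gamma_i$ by nonzero vectors $\eta_i\to0$.

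Let $\eta$ be a limit of $\eta_i/|\eta_i|$. Let $\sigma^\tau$ be the extremal on $[k,k+N]$ with final data $(\bar x_{k+N},\bar p_{k+N}+\tau\eta)$, and let $(z^\tau,p^\tau)$ be its initial data. The equality of endpoints implies $dz^\tau/d\tau=0$ at $\tau=0$. Since $dJ(\sigma^\tau)/d\tau=p^\tau\cdot dz^\tau/d\tau$,
$$z^\tau-\bar x_k=O(\tau^2),\qquad J(\sigma^\tau)+p^\tau\cdot(\bar x_k-z^\tau)=J(\sigma^0)+O(\tau^3).$$

Move the endpoints of $\sigma^\tau$ to $\bar x_k$ and $\bar x_{k+N}+s\tau\eta$, and continue optimally. As in (11), inequality (8) gives $0\le(-s+Cs^2+C\tau)\tau^2$. This is false for small $s>0$ and smaller $\tau>0$. ∎

## IV. EXAMPLES

### A. A Nonconvex Task with Infinite Threshold

Let $\dot x=u$ in the plane, and put
$$W(x)=x_1^2+100(x_2-x_1^2)^2,\qquad q=\tfrac12|\nabla W|^2.$$
Every trajectory costs $W(x_S)+\frac12\|u+\nabla W(x)\|^2$, so $V=W$. This function is smooth and not convex, and Assumptions 1 and 2 hold.

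By Corollary 1 and Theorem 3, LMPC with $N=2$ converges geometrically to the global optimum from every initial trajectory. The same conclusion holds for every inverse optimal design [13] that falls in the analytic case and has a smooth optimal cost.

### B. An Obstacle with Threshold $\pi$

Identify the plane with $\mathbb C$, and let
$$\mathcal X=\mathbb C\setminus\{1\},\qquad\dot x=u,\qquad q=\tfrac12|\omega(x)|^2,\qquad\omega(x)=\frac{x}{x-1}.$$
Every trajectory costs at least $\int|\omega|\,|dx|$. This length diverges at the obstacle and at infinity, so Assumption 2 holds.

Along an extremal trajectory $H=0$, which means $|\dot x|=|\omega|$. The solutions of $\ddot x=\nabla q$ with this speed satisfy $\dot x=e^{i\alpha}\overline{\omega(x)}$ for a constant $\alpha$. Hence $\int\omega\,dx=e^{i\alpha}J$.

Two different optimal trajectories from $z$ thus have different integrals, both of modulus $V(z)$. By the residue theorem the integrals differ by a multiple of $2\pi i$. Therefore $c^*\ge\pi$.

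A primitive of $\omega$ is $x+\log(1-x)$. Its real part vanishes on the Szegő curve $|(1-x)e^x|=1$, $|1-x|\le1$. This loop starts at $0$, encircles the obstacle and crosses the real axis at $z\approx1.278$. Each half, traversed from $z$ with speed $|\omega|$, costs $\pi$. Along any trajectory from $z$, the integral $\int\omega\,dx$ is an odd multiple of $\pi i$. So both halves are optimal, and
$$c^*=\pi.$$

For every sampling period and every $N\ge2$, LMPC therefore solves this task globally from all initial trajectories cheaper than $\pi$. No larger constant has this property. The two halves are the only optimal trajectories from $z$, so Proposition 1 applies there.

## V. PRACTICAL CONSIDERATIONS

### A. Choice of the Horizon

Once the horizon is regular, lengthening it does not raise the cost level below which global optimality is guaranteed. For a controllable linear plant, regularity holds whenever $N-1$ exceeds the longest uninterrupted time that an optimal input, at the given cost level, spends on the boundary of $\mathcal U$.

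The threshold is uniform over initial states. For a particular $x_S$, a longer horizon may still escape a poor route, and the suboptimality in Theorem 2(b) may be small when $N$ is large. An initial cost above $c^*$ does not imply failure. By Theorem 1, failure with a regular horizon requires every limit to meet $\overline\Sigma$.

### B. Limitations

As in [1], the model is exact and (4) is solved to global optimality. Theorems 1–3 let the input vary between samples, so they do not cover a zero-order hold. Theorem 4 covers only the discrete-time class (17), and gives no rate. Active hard state constraints and minimum-time costs are not treated. The factor $\rho$ in Theorem 3 comes from a covering argument, and our bound on it deteriorates exponentially with the state dimension.

## VI. CONCLUSIONS

For analytic control-affine regulation tasks with unconstrained inputs, under Assumptions 1 and 2, we determined the exact cost level below which LMPC is guaranteed to learn the global optimum. It is the infimum of the optimal cost over the states with several optimal trajectories, for every sampling period and every horizon $N\ge2$. Below it, the original controller converges geometrically. Above it, every horizon admits suboptimal steady states. In this class, and for the discrete-time systems of Theorem 4, uniqueness of optimal trajectories is the necessary and sufficient replacement for the convexity assumed in [1].

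## REFERENCES

[1] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Automatic Control*, 2018. arXiv:1609.01387.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks: A computationally efficient approach for linear system," 2017. arXiv:1702.07064.

[3] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," *IEEE Trans. Automatic Control*, 2023. arXiv:2010.15153.

[4] W. Hashimoto, K. Hashimoto and M. Kishida, "MM-LMPC: Multi-modal learning model predictive control via mode-specific terminal design and bandit-based exploration," 2026. arXiv:2609.15623.

[5] C. Shao and D. Hristu-Varsakelis, "Optimal control through biologically-inspired pursuit," Institute for Systems Research, University of Maryland, TR 2004-44.

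[6] A. M. Bruckstein, "Why the ant trails look so straight and nice," *Mathematical Intelligencer*, 1993.

[7] S. Na, S. Shin, M. Anitescu and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," 2020. arXiv:2005.06674.

[8] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, 1969.

[9] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[10] R. L. Bishop, "Decomposition of cut loci," *Proc. American Mathematical Society*, 1977.

[11] A. Agrachev, "Well-posed infinite horizon variational problems on a compact manifold," 2009. arXiv:0906.4433.

[12] J. Zowe and S. Kurcyusz, "Regularity and stability for the mathematical programming problem in Banach spaces," *Applied Mathematics and Optimization*, 1979.

[13] R. A. Freeman and P. V. Kokotović, "Inverse optimality in robust stabilization," *SIAM J. Control and Optimization*, 1996.
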